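# Non-Convergence of Positive-Filter SDP Bounds on the $L_{2+}$ Induced Norm: Exact Limit and Sharp Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_{2+}$ induced norm of a stable finite-dimensional continuous-time LTI system is its $L_2$ gain under nonnegative inputs. Ebihara et al. bound this norm by semidefinite programs (SDPs) built from positive filters, and leave open whether the bounds converge to it. We show that, for two broad classes of systems, convergence is possible only when the norm reduces to a static gain. The first class consists of strictly proper systems, with any number of inputs, in which no nonzero nonnegative input direction has zero transfer function. For these, the infimum of the bounds over all positive filters exceeds the norm unless a constant input is a worst-case input. The second class consists of all single-input systems. For these, the infimum exceeds the norm unless the norm equals the DC gain or the feedthrough gain. We also characterize the infimum by a frequency-domain inequality, and prove that its ratio to the norm has supremum $\sqrt2$, even over strictly proper SISO systems. In the worst case, the SDP bounds are therefore no better than the standard $L_2$ induced norm.

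## I. Introduction

In a feedback loop containing rectified linear units, the linear part $G$ receives only nonnegative signals. The small-gain condition for such a loop can be stated in terms of the $L_{2+}$ induced norm $\|G\|_{2+}$, the $L_2$ gain over nonnegative inputs [1], [2]. This norm lies between $\|G\|_2/\sqrt2$ and the standard induced norm $\|G\|_2$ [4].

To bound it from above, Ebihara et al. [3] pass the input through a positive filter and attach a copositive multiplier to the resulting nonnegative signals. They obtain an SDP by requiring the multiplier to be the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. Their bounds do not increase with the filter degree. They are particularly useful for single-input systems, where the filter-free multiplier gives no improvement. The later paper [4] adds lower bounds. These works leave two questions.

(i) Do the SDP bounds converge to $\|G\|_{2+}$? This is recorded as unresolved in [4, Remark 3]. Copositive matrices of size five or more need not be sums of the above form [5], but this fact does not decide the question for any given system.

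(ii) How conservative can the bound be when the filter is chosen optimally?

Let $\gamma_*$ be the infimum of the SDP bounds over positive filters of all orders and with all pole locations. We first characterize $\gamma_*$ exactly (Theorem 1). Our main result (Theorem 2) shows that $\gamma_*>\|G\|_{2+}$ whenever constant inputs are not worst-case inputs and one of the following holds:

- $G$ is strictly proper and annihilates no nonzero nonnegative input direction.
- $G$ has one input and its $L_{2+}$ norm exceeds its feedthrough gain.

For strictly proper single-input systems, this settles (i) completely: *the bounds approach the true norm if and only if the gain peaks at zero frequency*, and in that case no filter is needed. For (ii), we prove that $\sup_G\gamma_*/\|G\|_{2+}=\sqrt2$ (Theorem 3).

The reason for the gap is that a switching worst-case input has corners. An exact multiplier would have to map these corners onto one another by pure delays, and we show that this is incompatible with the assumptions on $G$.

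Related gaps are known in other settings. Bandeira, Kunisky and Wein [6] show that the analogous matrix relaxation asymptotically gives no improvement on the spectral bound for nonnegative principal component analysis of Gaussian matrices. Bourgain [7] separates recurrence from its certification by nonnegative trigonometric polynomials, and [8] uses complete positivity to strengthen Fourier bounds for distance-avoiding sets. Our construction for Theorem 3 is in the spirit of [6], [7]. Theorem 2 is of a different kind, since it applies to every system satisfying its hypotheses.

*Notation:* The Euclidean norm is $|\cdot|$. The relation $\ge$ is entrywise, and $\succeq$ is the semidefinite order. We write $v_\pm=\max(\pm v,0)$ entrywise. The cones of symmetric positive semidefinite and symmetric entrywise nonnegative matrices are $\mathcal{PSD}$ and $\mathcal{NN}$. The Fourier transform of a measure is $\hat\nu(\omega)=\int e^{-j\omega t}d\nu(t)$, and likewise for functions. The unit mass at $t$ is $\delta_t$. Three standard results used below are stated in the appendix.

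## II. Preliminaries

### A. Induced Norms

We consider
$$
G:\quad \dot x=Ax+Bw,\qquad z=Cx+Dw,\qquad x(0)=0, \tag{1}
$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz and $w(t)\in\mathbb R^m$. The norm $\|G\|_{2+}$ is the supremum of $\|z\|_2$ over $w\ge0$ with $\|w\|_2=1$. By time invariance and density of compactly supported signals,
$$
\|G\|_{2+}^2=\sup\Big\{\frac1{2\pi}\int|G(j\omega)\hat w(\omega)|^2d\omega:\ w\in L_2(\mathbb R),\ w\ge0,\ \|w\|_2=1\Big\}. \tag{2}
$$
Splitting an input into its positive and negative parts gives [4]
$$
\|G\|_2/\sqrt2\le\|G\|_{2+}\le\|G\|_2. \tag{3}
$$

For a matrix $M$, let $\|M\|_{2+}=\max\{|Mu|:u\ge0,\ |u|=1\}$. Long truncations show that the root-mean-square gain for any nonnegative periodic input is at most $\|G\|_{2+}$. In particular, $\|G(0)\|_{2+}\le\|G\|_{2+}$, and equality means that a constant input is a worst-case input. Short pulses similarly give $\|D\|_{2+}\le\|G\|_{2+}$.

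### B. Positive Filters

A positive filter is a system
$$
G_p:\quad \dot x_p=A_px_p+B_pw,\qquad z_p=\begin{bmatrix}x_p\\ w\end{bmatrix},\qquad x_p(0)=0, \tag{4}
$$
with $A_p$ Hurwitz and Metzler and $B_p\ge0$. Its impulse response is a matrix of finite nonnegative measures. The particular filter of degree $N$ and pole $\alpha<0$ used in [3] has the states $(s-\alpha)^{-k}w$, $k=1,\dots,N$.

## III. The Best Bound Obtainable with Positive Filters

### A. Problem Description

Put $A_a=\operatorname{diag}(A,A_p)$, $B_a=[B^T\ B_p^T]^T$ and $C_a=[C\ \ 0]$. The SDP bound $\gamma(G_p)$ of [3] is the infimum of $\gamma>0$ such that
$$
\begin{bmatrix}P_aA_a+A_a^TP_a+C_a^TC_a&P_aB_a+C_a^TD\\ B_a^TP_a+D^TC_a&D^TD-\gamma^2I\end{bmatrix}
+\begin{bmatrix}0_{n\times n}&0\\0&Q_a\end{bmatrix}\preceq0 \tag{5}
$$
holds for some symmetric $P_a$ and some $Q_a\in\mathcal{PSD}+\mathcal{NN}$. We write $\gamma_{\alpha,N}$ for the bound given by the particular filter above. It is shown in [3] that $\|G\|_{2+}\le\gamma(G_p)\le\|G\|_2$ and that $\gamma_{\alpha,N}$ is nonincreasing in $N$. We study
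$$
\gamma_*:=\inf\{\gamma(G_p):\ G_p\text{ is a positive filter}\}. \tag{6}
$$

### B. Frequency-Domain Characterization

Let $\mathcal M$ be the set of $m\times m$ matrices $\nu$ of finite nonnegative Borel measures on $\mathbb R$ such that $\nu(-E)=\nu(E)^T$ for all Borel sets $E$. For $\nu\in\mathcal M$, the function $\hat\nu$ is bounded, continuous and Hermitian.

**Theorem 1.** For every system (1), $\gamma_*$ is the smallest $\gamma\ge0$ for which some $\nu\in\mathcal M$ satisfies
$$
G(j\omega)^*G(j\omega)+\hat\nu(\omega)\preceq\gamma^2I\qquad(\forall\omega\in\mathbb R). \tag{7}
$$
Moreover, $\lim_{\alpha\to-\infty}\lim_{N\to\infty}\gamma_{\alpha,N}=\gamma_*$.

**Proof of Theorem 1.** Let $\gamma_0$ be the infimum of the $\gamma$ for which (7) is solvable. We first show that it is attained. Take solutions $(\gamma_i,\nu_i)$ with $\gamma_i\to\gamma_0$. Testing (7) at $\omega=0$ with the all-ones vector bounds the total mass of $\nu_i$ by $m\gamma_i^2$. Hence a subsequence converges weak-$*$ to some $\nu\in\mathcal M$. For every nonnegative $\phi\in L_1$,
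$$
\int\phi\,\hat\nu_i\,d\omega=\int\hat\phi\,d\nu_i\to\int\hat\phi\,d\nu=\int\phi\,\hat\nu\,d\omega,
$$
because $\hat\phi$ is continuous and vanishes at infinity. Thus $(\gamma_0,\nu)$ satisfies (7) almost everywhere, and by continuity everywhere.

Next suppose that (5) holds. A congruence with $\begin{bmatrix}(j\omega I-A_a)^{-1}B_a\\ I\end{bmatrix}$ eliminates $P_a$ and gives
$$
G(j\omega)^*G(j\omega)+G_p(j\omega)^*Q_aG_p(j\omega)\preceq\gamma^2I. \tag{8}
$$
This remains true if we discard the positive semidefinite summand of $Q_a$. The second term is then the Fourier transform of an element of $\mathcal M$, since reflections and convolutions preserve nonnegativity. Hence $\gamma_0\le\gamma_*$.

For the converse, fix $\varepsilon>0$ and let $\nu$ solve (7) at $\gamma_0$. Put $R=\nu(\{0\})$ and $F=\gamma_0^2I-G^*G-R$. Averaging (7) over $[-L,L]$ and letting $L\to\infty$ gives $F(\infty)\succeq0$. Therefore, for small $\eta>0$ and all $\omega$,
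$$
e^{-\eta\omega^2}(\hat\nu-R)\preceq e^{-\eta\omega^2}F\preceq F+\varepsilon I .
$$
The left side is the transform of a nonnegative integrable density. It thus equals $\hat f+\hat f^*$ for a nonnegative matrix function $f\in L_1[0,\infty)$. After increasing $\varepsilon$ to $2\varepsilon$, we may take $f$ continuous with compact support.

We now use the Szász approximation [9],
$$
f_a(t)=\sum_{k\ge0}f(k/a)\,e^{-at}\frac{(at)^k}{k!},
$$
whose basis functions are also used in searches for Zames–Falb multipliers [10]. The sum is finite. As $a\to\infty$, we have $f_a\to f$ pointwise by the law of large numbers, and $\int f_a=a^{-1}\sum_kf(k/a)\to\int f$. By Scheffé's lemma, $f_a\to f$ in $L_1$. Hence $\hat f_a+\hat f_a^*\preceq F+3\varepsilon I$ for all large $a$.

For $\alpha=-a$ and large $N$, we can write $f_a(t)=Ye^{A_pt}B_p$ with $Y\ge0$. Choose
$$
Q_a=\begin{bmatrix}0&Y^T\\ Y&R\end{bmatrix}\in\mathcal{NN},\qquad \gamma^2=\gamma_0^2+4\varepsilon .
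$$
Then (8) holds strictly on $\mathbb R\cup\{\infty\}$, and the KYP lemma gives (5). This proves both assertions. ∎

**Remark 1.** The passage from (8) to (7) uses only that the impulse response of the filter is a finite nonnegative measure. Externally positive filters and delays therefore cannot give a bound below $\gamma_*$ through (8) with $Q_a\in\mathcal{PSD}+\mathcal{NN}$.

## IV. A Gap That No Positive Filter Closes

The main result is as follows.

**Theorem 2.** Suppose that the system (1) satisfies $\|G\|_{2+}>\|G(0)\|_{2+}$ and one of the following conditions.

(a) $D=0$, and $G(s)u\not\equiv0$ for every nonzero vector $u\ge0$.

(b) $m=1$ and $\|G\|_{2+}>|D|$.

Then $\gamma_*>\|G\|_{2+}$.

The second part of (a) holds whenever $(C,A)$ is observable and $B$ has full column rank. By (3), the first hypothesis holds whenever $\|G\|_2>\sqrt2\,\|G(0)\|_{2+}$.

The proof uses three lemmas, all under the hypotheses of Theorem 2. Let $\lambda=\|G\|_{2+}^2$ in case (a) and $\lambda=\|G\|_{2+}^2-|D|^2$ in case (b), so that $\lambda>0$. Define $K$ by
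$$
\hat K(\omega)=\big(G(j\omega)^*G(j\omega)-D^TD\big)/\lambda. \tag{9}
$$
If $A^TX+XA+C^TC=0$ and $c=(B^TX+D^TC)/\lambda$, then $K(t)=ce^{At}B$ and $K(-t)=K(t)^T$ for $t\ge0$. In both cases $K$ is continuous, and $K$ and $K'$ decay exponentially. By (2),
$$
\sup\{\langle w,K*w\rangle:\ w\in L_2(\mathbb R),\ w\ge0,\ \|w\|_2=1\}=1. \tag{10}
$$

The first lemma supplies a bounded worst-case input on the whole line.

**Lemma 1.** There is a nonzero bounded Lipschitz function $w:\mathbb R\to\mathbb R^m$ such that
$$
w=v_+,\qquad v:=K*w. \tag{11}
$$

**Proof of Lemma 1.** Let $\lambda_T$ be the supremum of $\int_0^Tw^T(K*w)\,dt$ over nonnegative $T$-periodic $w$ with $\int_0^T|w|^2dt\le1$. Truncating such an input to many periods and using (10) gives $\lambda_T\le1$. Periodic repetition of a compactly supported near-maximizer of (10) gives $\liminf_{T\to\infty}\lambda_T\ge1$. Thus $\lambda_T\to1$.

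Convolution with $K$ is compact on periodic $L_2$ functions, so $\lambda_T$ is attained at some $w_T$, which has unit norm for large $T$. The first-order conditions say that $\lambda_Tw_T-K*w_T$ is nonnegative and orthogonal to $w_T$. Equivalently, $\lambda_Tw_T=(K*w_T)_+$.

In particular, $w_T$ is continuous. Shift and rescale it so that $\max_t|w_T(t)|=|w_T(0)|=1$. Since $K'\in L_1$, these functions have a common Lipschitz constant for large $T$. A subsequence converges locally uniformly, and its limit satisfies (11) by dominated convergence. ∎

From now on, $w$ and $v$ are as in Lemma 1. The next lemma shows that an exact multiplier must map the positive part of $v$ to its negative part.

**Lemma 2.** If $\nu\in\mathcal M$ satisfies
$$
S(\omega):=I-\hat K(\omega)-\hat\nu(\omega)\succeq0\qquad(\forall\omega\in\mathbb R), \tag{12}
$$
then
$$
\nu*w=w-v=v_-. \tag{13}
$$

**Proof of Lemma 2.** Let $\chi(t)=(1-|t|/L)_+$ and $w_L=\chi w$. Since $|w|^2=w^Tv$, symmetrization gives the familiar localization identity
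$$
\|w_L\|_2^2-\langle w_L,K*w_L\rangle=\frac12\iint w(t)^TK(t-s)w(s)\,\big(\chi(t)-\chi(s)\big)^2\,ds\,dt .
$$
The right side is $O(1/L)$, because $w$ is bounded, $K$ decays exponentially, and $\|\chi-\chi(\cdot-s)\|_2^2\le2s^2/L$. The left side equals
$$
\frac1{2\pi}\int\hat w_L^*S\hat w_L\,d\omega+\langle w_L,\nu*w_L\rangle ,
$$
and both terms are nonnegative. Hence the first term tends to zero as $L\to\infty$. Since $S$ is bounded and positive semidefinite, $S\hat w_L\to0$ in $L_2$.

Thus $w_L-K*w_L-\nu*w_L\to0$ in $L_2$. The same functions converge pointwise to the continuous function $w-v-\nu*w$, which must therefore vanish. ∎

The third lemma describes the corners of $w$.

**Lemma 3.** The functions $w$ and $v$ are analytic outside a locally finite set, and their one-sided derivatives of each order exist and are bounded. There is an integer $d\ge1$ with $w\in C^{d-1}$, $w\notin C^d$ and $v\in C^d$. The jumps
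$$
\kappa_i(t):=w_i^{(d)}(t+)-w_i^{(d)}(t-)
$$
are nonnegative. If $\kappa_i(t)>0$, then near $t$ the function $w_i$ is positive on one side of $t$ and zero on the other.

**Proof of Lemma 3.** Define the bounded function $\xi=(\xi_1,\xi_2)$ by
$$
\xi_1(t)=\int_{-\infty}^te^{A(t-s)}Bw(s)\,ds,\qquad \xi_2(t)=\int_t^\infty e^{A^T(s-t)}c^Tw(s)\,ds .
$$
Then $v=c\xi_1+B^T\xi_2$. For suitable constant matrices $H$, $b$ and $c_0$, we have
$$
\dot\xi=H\xi+bw,\qquad v=c_0\xi,\qquad w=v_+. \tag{14}
$$
This is a globally Lipschitz conewise linear system. Its switching times do not accumulate, as is known from [11]. We include a short argument.

Fix $t_0$. For a formal power series $f$ in $t-t_0$, set $f_+=f$ if its first nonzero coefficient is positive, and $f_+=0$ otherwise. The coefficients of $f_+$ up to any order depend only on those of $f$ up to that order. Hence (14) recursively determines a formal solution starting at $\xi(t_0)$.

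This formal solution satisfies $w=Ev$ for a diagonal $0$–$1$ matrix $E$. It is therefore the Taylor series of a solution of $\dot\xi=(H+bEc_0)\xi$. Just to the right of $t_0$, the outputs of that solution have the signs of their Taylor series. So it solves (14) there, and by uniqueness it equals $\xi$. Time reversal gives the same conclusion to the left of $t_0$.

Thus $\mathbb R$ is a locally finite union of intervals on each of which $w=Ev$ for one of finitely many matrices $E$. Since $\xi$ is bounded, the first assertion follows.

Suppose that $w\in C^\infty$. Its pieces are exponential polynomials, so they all coincide. Being bounded on $\mathbb R$, $w$ is a finite sum of sinusoids and a constant, and so is $v$. By analyticity, $w_i(w_i-v_i)=0$ implies $w_i\equiv0$ or $w_i\equiv v_i$ for each $i$. The mean value $u$ of $w$ is nonnegative and nonzero, and the mean value of $v$ is $\hat K(0)u$. Hence $u^T\hat K(0)u=|u|^2$, that is, $|G(0)u|=\|G\|_{2+}|u|$. This contradicts $\|G\|_{2+}>\|G(0)\|_{2+}$. Therefore $d$ exists, and $v\in C^d$ by (14).

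Finally, suppose that $\kappa_i(t)\ne0$. Then $w_i=v_i\ge0$ on one side of $t$, and $w_i=0\ge v_i$ on the other. The derivatives of $v_i$ of order below $d$ vanish at $t$, while $v_i^{(d)}(t)\neq0$. It follows that $d$ is odd, that $v_i$ changes sign strictly at $t$, and that $\kappa_i(t)=|v_i^{(d)}(t)|$. ∎

We can now prove the main result.

**Proof of Theorem 2.** Suppose that $\gamma_*=\|G\|_{2+}$. By Theorem 1, (7) has a solution at this value. Dividing that measure by $\lambda$ gives $\nu\in\mathcal M$ satisfying (12), and hence (13). Write $\nu=\nu^a+\nu^c$, where $\nu^a$ is purely atomic and $\nu^c$ has no atoms.

*Matching the corners.* Put $\mu=\sum_t\kappa(t)\delta_t$. By Lemma 3, in the sense of distributions,
$$
w^{(d+1)}=\mu+h,\qquad (w-v)^{(d+1)}=\mu+\tilde h,
$$
where $h$ and $\tilde h$ are bounded functions. Testing the first identity with translates of a nonnegative bump function shows that $\mu$ has uniformly bounded mass on unit intervals. We may therefore differentiate (13) to obtain the identity of locally finite measures
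$$
\nu*\mu+\nu*h=\mu+\tilde h .
$$
Comparing atoms gives
$$
\kappa_i(t)=\sum_{k=1}^m\sum_s\nu_{ik}(\{s\})\,\kappa_k(t-s)\qquad(\forall i,\ \forall t). \tag{15}
$$

Let $\Sigma_i=\{t:\kappa_i(t)>0\}$. All terms in (15) are nonnegative, so $\Sigma_k+s\subset\Sigma_i$ for every atom $s$ of $\nu_{ik}$. Since $-s$ is then an atom of $\nu_{ki}$, in fact $\Sigma_k+s=\Sigma_i$.

Let $\Sigma$ be one of the nonempty sets $\Sigma_i$, and shift time so that $0\in\Sigma$. Let $J$ be the set of indices $i$ for which $\Sigma_i$ is a translate of $\Sigma$, say $\Sigma_i=\Sigma+\sigma_i$. The group $\Gamma=\{s:\Sigma+s=\Sigma\}$ is discrete, because $\Sigma$ is locally finite. For $i\in J$, the measure $\nu_{ik}$ can have atoms only if $k\in J$, and these atoms lie in $\sigma_i-\sigma_k+\Gamma$.

Set $u_i=\sup_t\kappa_i(t)\in(0,\infty)$ for $i\in J$, and $u_i=0$ otherwise. Taking suprema in (15) gives $u\le\nu^a(\mathbb R)u$, and hence
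$$
u^T\nu^a(\mathbb R)u\ge|u|^2. \tag{16}
$$

*Case (a).* Here $\hat K\succeq0$. From (12),
$$
0\le u^TS(0)u=\big(|u|^2-u^T\nu^a(\mathbb R)u\big)-u^T\hat K(0)u-u^T\nu^c(\mathbb R)u .
$$
In view of (16), this forces $\nu^c_{ik}=0$ for all $i,k\in J$.

Choose $\tau>0$ with $\Gamma\subset\tau\mathbb Z$. For $l\in\mathbb Z$, put $\omega_l=2\pi l/\tau$, and let $y_l$ have entries $u_ie^{-j\omega_l\sigma_i}$ for $i\in J$ and zero otherwise. The location of the atoms gives
$$
y_l^*\hat\nu(\omega_l)y_l=u^T\nu^a(\mathbb R)u\ge|y_l|^2 .
$$
By (12), $y_l^*\hat K(\omega_l)y_l\le0$, and so $G(j\omega_l)y_l=0$.

Group the indices in $J$ according to the value $\sigma\in[0,\tau)$ of $\sigma_i$ modulo $\tau$. We obtain
$$
\sum_\sigma e^{-j\omega_l\sigma}g_\sigma(j\omega_l)=0\qquad(\forall l\in\mathbb Z),
$$
where each $g_\sigma$ is $G$ times a nonzero nonnegative vector. By (a), no $g_\sigma$ vanishes identically. Let $r$ be their smallest relative degree, and put $\beta_\sigma=\lim_{s\to\infty}s^rg_\sigma(s)$. Then $\sum_\sigma e^{-j\omega_l\sigma}\beta_\sigma\to0$ as $l\to\infty$. But the Cesàro means of its squared norm tend to $\sum_\sigma|\beta_\sigma|^2>0$. This is a contradiction.

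*Case (b).* All signals are now scalar, and $\hat K$ may take negative values. We proceed in four steps.

*Step 1: The corners are periodic.* By (13), $w\cdot(\nu*w)=0$. Since $w$ is continuous and nonnegative,
$$
w(t)w(t-s)=0\qquad(\forall t\in\mathbb R,\ \forall s\in\operatorname{supp}\nu). \tag{17}
$$
In particular, $0$ is not an atom of $\nu$. By (16), $\nu^a(\mathbb R)\ge1$. The atoms thus generate a nonzero subgroup of $\Gamma$, which we write as $\tau\mathbb Z$ with $\tau>0$. Put $\omega_l=2\pi l/\tau$.

The Cesàro means of the nonnegative sequence $S(\omega_l)$, $l\ge1$, tend to $1-\nu(\tau\mathbb Z)=1-\nu^a(\mathbb R)$. Hence $\nu^a(\mathbb R)=1$, and
$$
S(\omega_l)=-\hat K(\omega_l)-\hat\nu^c(\omega_l). \tag{18}
$$
Apply the Choquet–Deny theorem to (15) on each coset of $\tau\mathbb Z$. It shows that $\kappa$, and therefore $\mu$, is $\tau$-periodic.

*Step 2: The measure $\nu^c$ vanishes near $\Sigma$.* Let $s_0$ be an atom of $\nu$. Both $0$ and $s_0$ belong to $\Sigma$. At each of these points, $w$ is positive on exactly one side, and by (17) the two sides are opposite. Hence there is $\eta>0$ such that, whenever $0<|\theta|<\eta$, we have $w(t_0+\theta)>0$ for some $t_0\in\{0,s_0\}$.

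Take such $\theta$ and $t_0$, and any $t\in\Sigma$. Since $t+t_0\in\Sigma$, we can find a small $\theta'$ with
$$
w(t+t_0+\theta')>0,\qquad w(t_0+\theta+\theta')>0 .
$$
By (17), $t-\theta\notin\operatorname{supp}\nu$. Consequently, $\nu^c((t-\eta,t+\eta))=0$ for every $t\in\Sigma$.

*Step 3: Averaging the input.* A subsequence of $L^{-1}\sum_{i=1}^Lw(\cdot+i\tau)$ converges locally uniformly to a $\tau$-periodic function $\bar w$. By (13) and the periodicity of $\mu$,
$$
\bar w=K*\bar w+\nu*\bar w,\qquad \bar w^{(d+1)}=\mu+\bar h,
$$
where $\bar h$ is bounded and periodic. Denote Fourier coefficients for the period $\tau$ by a subscript $l$. Then $S(\omega_l)\bar w_l=0$ and $(j\omega_l)^{d+1}\bar w_l=\mu_l+\bar h_l$. Together with the Riemann–Lebesgue lemma, this gives
$$
S(\omega_l)|\mu_l|=S(\omega_l)|\bar h_l|,\qquad \bar h_l\to0\quad(|l|\to\infty). \tag{19}
$$

*Step 4: High frequencies.* The function $\hat K$ is rational, even, strictly proper and not identically zero. Thus there are $r\ge1$ and $\beta\ne0$ with $\omega^{2r}\hat K(\omega)=\beta+O(\omega^{-2})$.

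Choose a smooth even $\psi$ supported in $[-1,1]$ with $\psi(0)=1$ and $\hat\psi\ge0$. A normalized autocorrelation of a bump function will do. For $0<\varepsilon<\eta$, Poisson summation gives
$$
\Psi_\varepsilon(t):=\sum_{i\in\mathbb Z}\psi\Big(\frac{t+i\tau}{\varepsilon}\Big)=\frac\varepsilon\tau\sum_{l\in\mathbb Z}\hat\psi(\varepsilon\omega_l)e^{j\omega_lt}.
$$
By Step 2, $(\nu^c*\Psi_\varepsilon^{(2r)})(t)=0$ for $t\in\Sigma$. Define
$$
\rho_l(\varepsilon)=\frac\varepsilon\tau\,\omega_l^{2r}\,\hat\psi(\varepsilon\omega_l)\,S(\omega_l)\ge0 .
$$
When (18) is substituted into the next sum, the contribution of $\nu^c$ vanishes for $t\in\Sigma$. Since $\sum_l|\omega_l^{2r}\hat K(\omega_l)-\beta|<\infty$, we obtain
$$
\sum_l\rho_l(\varepsilon)e^{j\omega_lt}=-\beta\,\Psi_\varepsilon(t)+O(\varepsilon)\qquad(t\in\Sigma). \tag{20}
$$
As $\varepsilon\to0$, $\Psi_\varepsilon(t)$ tends to $1$ on $\tau\mathbb Z$ and to $0$ elsewhere. Multiply (20) by $\kappa(t)/\tau$ and sum over the finite set $\Sigma\cap[0,\tau)$. This gives
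$$
\sum_l\rho_l(\varepsilon)\,\mu_l^*\ \to\ -\beta\kappa(0)/\tau\ne0 .
$$

On the other hand, (20) at $t=0$ shows that $\sum_l\rho_l(\varepsilon)$ stays bounded, and each $\rho_l(\varepsilon)$ tends to zero. By (19),
$$
\Big|\sum_l\rho_l(\varepsilon)\,\mu_l^*\Big|\le\sum_l\rho_l(\varepsilon)\,|\bar h_l|\ \to\ 0 .
$$
This contradiction proves case (b). ∎

For single-input systems with a small feedthrough term, the conclusion can be read from the gain plot.

**Corollary 1.** Let $m=1$ and $|D|<\|G\|_2/\sqrt2$. This covers every nonzero strictly proper single-input system. If $|G(0)|=\|G\|_2$, then $\|G\|_{2+}=\gamma_*=\|G\|_2$. Otherwise,
$$
\|G\|_{2+}<\gamma_*<\|G\|_2 .
$$

**Proof of Corollary 1.** The first assertion follows from $|G(0)|\le\|G\|_{2+}\le\gamma_*\le\|G\|_2$.

In the other case, the peak gain is attained at finitely many frequencies $\pm\omega_1,\dots,\pm\omega_q$ with distinct $\omega_i>0$. The input $1+\cos\omega_1t$ shows that
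$$
\|G\|_{2+}^2\ge\tfrac23|G(0)|^2+\tfrac13\|G\|_2^2>|G(0)|^2 .
$$
Also $\|G\|_{2+}>|D|$ by (3). Theorem 2(b) gives the left inequality.

For the right inequality, let $\nu$ have density $e^{-\eta|t|}\sum_i(1-\cos\omega_it)$. Then $\hat\nu(\pm\omega_i)=-1/\eta+O(\eta)$, which is negative for small $\eta>0$. Fix such an $\eta$. For small $\varepsilon>0$, we have $\sup_\omega(|G(j\omega)|^2+\varepsilon\hat\nu(\omega))<\|G\|_2^2$, and Theorem 1 applies. ∎

## V. Construction of Systems with a Gap Approaching $\sqrt2$

By (3), $\gamma_*\le\sqrt2\,\|G\|_{2+}$ for every system. The next theorem shows that this constant cannot be reduced.

**Theorem 3.** Let $\ell\ge2$ and $q\ge1$ be integers with $q\ge8\ell^3\ln(2q+1)$. There is a stable strictly proper SISO system of order $2q$ such that
$$
\|G\|_2=1,\qquad \|G\|_{2+}^2\le\frac12+\frac2\ell,\qquad \gamma_*^2\ge1-\frac3\ell .
$$
Consequently, the supremum of $\gamma_*/\|G\|_{2+}$ over nonzero systems is $\sqrt2$. Over strictly proper SISO systems of order at most $n$, it is at least $\sqrt2-O((\ln n/n)^{1/3})$.

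We place narrow resonances at frequencies supplied by the following lemma.

**Lemma 4.** For $\ell$ and $q$ as in Theorem 3, there are positive integers $\omega_1,\dots,\omega_q$ such that

(i) $\sum_ia_i\omega_i\ne0$ for every nonzero $a\in\mathbb Z^q$ with $\sum_i|a_i|\le2\ell$;

(ii) $q^{-1}\sum_i\cos\omega_it\ge-3/\ell$ for all $t\in\mathbb R$.

**Proof of Lemma 4.** Put $M=8(2q+1)^{2\ell}$. Choose the $\omega_i$ independently with
$$
\Pr(\omega_i=k)=\frac{2(M-k)}{M(M-1)},\qquad 1\le k<M .
$$
There are at most $(2q+1)^{2\ell}$ vectors $a$ in (i). Each gives a zero sum with probability at most $2/M$. Hence (i) fails with probability at most $1/4$.

Nonnegativity of the Fejér kernel gives $\mathbb E\cos\omega_it\ge-1/(M-1)\ge-1/\ell$. By Hoeffding's inequality, for fixed $t$ the average in (ii) is below $-2/\ell$ with probability at most $e^{-q/(2\ell^2)}\le(2q+1)^{-4\ell}$.

Take $4M\ell$ equally spaced points in $[0,2\pi)$. Since $q\ge64$, the probability that the average is below $-2/\ell$ at one of them is at most $32\ell(2q+1)^{-2\ell}<1/4$. The average is $2\pi$-periodic and $M$-Lipschitz, so moving to the nearest grid point changes it by at most $1/\ell$. Thus (i) and (ii) hold together with positive probability. ∎

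Fix these frequencies, which are distinct by (i). Take an integer $L>2\ell\max_i\omega_i$ and put $t_k=2\pi k/L$ for $k=1,\dots,L$. Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ onto the span of the vectors $(\cos\omega_it_k)_k$ and $(\sin\omega_it_k)_k$.

**Lemma 5.** Every $u\in\mathbb R^L$ with $u\ge0$ satisfies $|\Pi u|^2\le(1/2+1/\ell)|u|^2$.

**Proof of Lemma 5.** Let $\mathbb E$ denote the average over the points $t_k$. Consider $g(t)=\sum_ia_i\cos(\omega_it+\varphi_i)$ with $\mathbb Eg^2=1$.

Expand the powers of $g$ into exponentials. By Lemma 4(i) and the choice of $L$, the moments of $g$ up to order $2\ell$ equal those of $\sum_ia_i\cos\theta_i$, where the $\theta_i$ are independent uniform angles. In particular, the odd moments in this range vanish. The $2r$-th moment of $\sqrt2\cos\theta_i$ is $(2r-1)!!/r!$, which is at most that of a standard Gaussian. The multinomial theorem therefore gives $\mathbb Eg^{2\ell}\le(2\ell-1)!!$.

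By Taylor's theorem, for $s\ge0$,
$$
|\mathbb E\sin(sg)|\le\min\Big\{1,\frac{s^{2\ell}}{2^\ell\ell!}\Big\}\le\min\{1,(s/s_0)^{2\ell}\},\qquad s_0^2:=\frac{2\ell}{e}.
$$
We use the identity $x|x|=\frac4\pi\int_0^\infty(sx-\sin sx)s^{-3}ds$. Since $\mathbb Eg=0$, it gives
$$
\big|\mathbb E\,g|g|\big|\le\frac4\pi\Big(\frac1{(2\ell-2)s_0^2}+\frac1{2s_0^2}\Big)\le\frac{2e}{\pi\ell}<\frac2\ell .
$$
Thus $\mathbb Eg_+^2=(1+\mathbb E\,g|g|)/2\le1/2+1/\ell$.

By homogeneity, $|g_+|^2\le(1/2+1/\ell)|g|^2$ for every vector $g$ in the range of $\Pi$. For $g=\Pi u$ with $u\ge0$, we have $|g|^2=u^Tg\le|u|\,|g_+|$, and the claim follows. ∎

**Proof of Theorem 3.** Define
$$
\Theta(\omega)=\frac1L\big|\Pi\,(e^{j\omega t_k})_k\big|^2 .
$$
This function is continuous and nonnegative, and $\Theta(\pm\omega_i)=1$. For nonnegative $w\in L_2(\mathbb R)$, apply Lemma 5 to $(w(t+t_k))_k$ and integrate over $t$. Parseval's identity gives
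$$
\frac1{2\pi}\int\Theta|\hat w|^2d\omega\le\Big(\frac12+\frac1\ell\Big)\|w\|_2^2. \tag{21}
$$

For $\zeta>0$, put
$$
G(s)=\frac{\zeta Z(s)}{1+\zeta Z(s)},\qquad Z(s)=\sum_{i=1}^q\frac{s}{s^2+\omega_i^2}.
$$
In the closed right half-plane, $\operatorname{Re}Z\ge0$ away from the poles of $Z$, and $G=1$ at those poles. Hence $G$ is stable. It is strictly proper and has order $2q$.

Since $Z(j\omega)$ is imaginary, $|G(j\omega)|^2\le\min\{1,\zeta^2|Z(j\omega)|^2\}$. In particular, $\|G\|_2=1$. The function $Z(j\omega)$ is bounded on the set where $\Theta\le1-1/\ell$. For small $\zeta$, we therefore have $|G(j\omega)|^2\le\Theta(\omega)+1/\ell$ for all $\omega$. Now (2) and (21) give $\|G\|_{2+}^2\le1/2+2/\ell$.

Finally, let $\nu$ satisfy (7) at $\gamma_*$. Add these inequalities with weight $1/q$ at each $\omega_i$ and weight $3/\ell$ at zero. By Lemma 4(ii),
$$
\Big(1+\frac3\ell\Big)\gamma_*^2\ge1+\int\Big(\frac1q\sum_i\cos\omega_it+\frac3\ell\Big)d\nu(t)\ge1 .
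$$
Hence $\gamma_*^2\ge1-3/\ell$. The remaining assertions follow by taking $q=\lfloor n/2\rfloor$ and $\ell=\lfloor(q/(8\ln(2q+1)))^{1/3}\rfloor$ for large $n$. ∎

## VI. Examples

### A. Systems with a Gap

For $G(s)=1/(s^2+2\zeta s+1)$ with $\zeta>0$,
$$
|G(j\omega)|^{-2}=1-(2-4\zeta^2)\omega^2+\omega^4 .
$$
By Corollary 1, $\gamma_*=\|G\|_{2+}$ if and only if $\zeta\ge1/\sqrt2$. The gap is thus present for every resonant member of this second-order family.

The single-input example of [3] has $D=0.27$. The values reported there are $\|G\|_2=0.5033$ and $\gamma_{-1.4,15}=0.3914$. Taking these values as given, the second alternative of Corollary 1 applies. No sequence of positive filters brings the SDP bound down to the $L_{2+}$ norm of that example.

### B. Role of the Assumptions

*Condition (a).* Let $g$ be a stable strictly proper SISO system with $|g(0)|<\|g\|_2$, and put $G=[\,g\ \ {-g}\,]$. Inputs of the form $(u_+,u_-)$ show that $\|G\|_{2+}\ge\|g\|_2$. The measure
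$$
\nu=\|g\|_2^2\begin{bmatrix}0&1\\1&0\end{bmatrix}\delta_0
$$
satisfies (7) with $\gamma=\|g\|_2$. Hence $\gamma_*=\|G\|_{2+}>\|G(0)\|_{2+}$, and the condition on input directions cannot be dropped.

*Condition (b).* Let $G(s)=s(s+\sqrt3)/(s+1)^2$. The measure $\nu$ with density $|t|e^{-|t|}/2$ satisfies $|G(j\omega)|^2+\hat\nu(\omega)=1$. Thus $\gamma_*=\|G\|_{2+}=|D|=1$, although $G(0)=0$ and $\|G\|_2^2=9/8$. The condition $\|G\|_{2+}>|D|$ cannot be dropped either.

*Finite dimension.* The delay system $G(s)=1-e^{-s}$ has $\|G\|_{2+}=\sqrt2$ and $\|G\|_2=2$ [4]. The measure $\delta_1+\delta_{-1}$ satisfies (7) with $\gamma=\sqrt2$. Exact certificates of the form (7) can therefore exist for resonant systems that are not rational.

## VII. Conclusion and Future Works

We identified the best bound on the $L_{2+}$ induced norm that positive filters can give with multipliers in $\mathcal{PSD}+\mathcal{NN}$. Under either condition of Theorem 2, this bound exceeds the norm unless a constant input is a worst-case input. Its worst-case ratio to the norm is $\sqrt2$. For these systems, exactness requires a larger class of multipliers, however the filter is chosen.

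Three limitations remain. Theorem 2 does not cover multi-input systems with nonzero feedthrough. It gives no numerical lower bound on the gap of a given system. Finally, our results concern the SDP relaxation and make no claim about the limit obtained with the full copositive cone.

## Appendix: Standard Results Used in the Proofs

**Strict KYP lemma [12].** Let $A$ have no imaginary eigenvalues, and let $M$ be real symmetric. Suppose that
$$
\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}^*M\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}\prec0\qquad(\forall\omega\in\mathbb R\cup\{\infty\}).
$$
Then there is a symmetric $P$ such that
$$
M+\begin{bmatrix}PA+A^TP&PB\\ B^TP&0\end{bmatrix}\prec0 .
$$
Controllability is not required.

**Choquet–Deny theorem [13].** Let $p$ be a probability measure on $\mathbb Z$ whose support generates $\mathbb Z$ as a group. Every bounded $f:\mathbb Z\to\mathbb R$ with $f=p*f$ is constant.

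**Hoeffding's inequality [14].** The average of $q$ independent random variables with values in $[-1,1]$ falls at least $s>0$ below its mean with probability at most $e^{-qs^2/2}$.
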